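\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Backward-Forward Enclosure Theorem for
State-Constrained Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Feng, Villanueva, and Houska,
which encloses the reachable set of a state-constrained differential game by means
of a backward and a forward differential inequality for support functions. The
proof moves a feasible trajectory slightly towards an interior point of the
constraint set and estimates its distance to the enclosure. We assume that the
constraint set of the second player, or its intersection with the backward
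enclosure, is continuous in time. The original statement lists no such condition,
but its proof uses a stronger one, and an example shows that the statement is false
without any. We also verify the associated ellipsoidal enclosures by a direct
computation, for continuous constraint bounds and integrable constraint multipliers.
\end{abstract}

\section{Introduction}

Boundary conditions that keep the solutions of a differential equation inside a
closed set have been studied since Nagumo~\cite{Nagumo1942}. A classical way to
justify them is to follow the distance from a solution to its nearest point in the
set; see~\cite{Bony1969,Redheffer1972} for fixed sets and~\cite{Frankowska1995} for
moving ones. In set-based computing, such conditions appear as differential
inequalities for interval~\cite{Scott2013} or polyhedral~\cite{Harwood2016} bounds.
Villanueva, Houska, and Chachuat~\cite{Villanueva2015} formulated them for general
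convex sets in terms of support functions.

If only the trajectories that satisfy a state constraint matter, one would like to
check the boundary condition only inside the constraint set. Evolution equations
for constrained reachable sets were studied in~\cite{Kurzhanski1988}, differential
inequalities with constraints in~\cite{Harwood2018,Villanueva2019}, and monotonicity
conditions for constrained differential inclusions in~\cite{Maghenem2022}. Feng,
Villanueva, and Houska~\cite{Feng2019} applied constrained differential inequalities
to zero-sum Stackelberg games. Their central result~\cite[Theorem~2]{Feng2019}
propagates one convex set backward in time, subject to the constraint of the second
player, and another one forward in time, subject to the first set. It asserts that
every feasible trajectory lies in both.

The distance argument does not apply directly here, because the point of the
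enclosure that is nearest to a feasible state may violate the constraint. At such a
point the hypothesis says nothing. The proof in~\cite{Feng2019}, which is the only
one known to us, first reduces to continuous inputs by Lusin's theorem. It then adds
a projection feedback with gain $K$ to the dynamics and carries over the proof of the
unconstrained result~\cite[Theorem~3]{Villanueva2015}. Finally, it lets
$K\to\infty$ for strictly convex sets and removes strict convexity by a further
approximation.

The contribution of this paper is a proof that needs none of these steps. We replace
a feasible trajectory $x$ by $(1-\epsilon)x+\epsilon p$, where $p$ lies in the
enclosure and in the interior of the constraint set. This gains a margin of order
$\epsilon$ to the constraint and costs a velocity error of order $\epsilon$, so the
margin lasts for a time that does not depend on $\epsilon$. Mixing with an interior
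point is an old device of convex analysis, used for error bounds
in~\cite{Robinson1975} and for intersections of moving sets in~\cite{Moreau1975}.
Our observation is that combining it with the classical distance argument is enough.
No invariance or comparison theorem is used.

Section~\ref{sec::setting} fixes the setting. Section~\ref{sec::split} states the
three theorems of~\cite{Feng2019}, with their original numbers and with the
regularity conditions under which we prove them. For the main one,
Theorem~\ref{thm::main}, this is a continuity condition on the constraint that is
weaker than the one used in the original proof. Section~\ref{sec::examples} shows
that it cannot be dropped, and Section~\ref{sec::conclusion} concludes.

\paragraph*{Notation}
The nonempty compact convex subsets of $\mathbb R^n$ form the set
$\mathbb K^n_{\rm C}$. Norms and distances are Euclidean, and $\mathcal B(p,r)$ is the
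open ball with center $p$ and radius $r$. We write
$V[Z](c)=\sup_{z\in Z}c^\intercal z$ for the support function of $Z$, with
$V[\varnothing](c)=-\infty$. A function $W:[0,T]\to\mathbb K^n_{\rm C}$ is called
continuous if $V[W(\cdot)](c)$ is continuous for every $c$. Pointwise convergence of
finite convex functions on $\mathbb R^n$ is uniform on compact
sets~\cite[Theorem~10.8]{Rockafellar1970}, so this is continuity in the Hausdorff
distance. Finally, $\mathcal E(q,Q)=\{q+Q^{1/2}e \mid \|e\|\le 1\}$ and
$\|e\|_P^2=e^\intercal Pe$ for positive semidefinite matrices $Q$ and $P$.

\section{State-constrained differential games}
\label{sec::setting}

The state $x(t)\in\mathbb R^n$ of the game obeys
\begin{equation}
\label{eq::ode}
\dot x(t)=f(x(t),u_1(t),u_2(t))\;,
\end{equation}
where Player~$i$ selects a measurable input $u_i$ with values in $\mathbb U_i$.

\begin{assum}
\label{ass::f}
The function $f$ is continuous. On each bounded set of states, it is Lipschitz
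continuous in $x$, uniformly over $\mathbb U_1\times\mathbb U_2$.
\end{assum}

\begin{assum}
\label{ass::U}
The sets $\mathbb U_1,\mathbb U_2\subseteq\mathbb R^{n_u}$ are nonempty and compact.
\end{assum}

Player~1 moves first, so we fix a measurable $u_1:[0,T]\to\mathbb U_1$ throughout. A
\emph{trajectory} on a subinterval of $[0,T]$ is an absolutely continuous function
that satisfies~\eqref{eq::ode} almost everywhere on it for some input $u_2$. Player~2
has to respect the constraint sets $\mathbb X_2(t)\subseteq\mathbb R^n$. Let
$\mathbb X[u_1]$ consist of the trajectories on $[0,T]$ with $x(0)=x_0$ and
$x(t)\in\mathbb X_2(t)$ for all $t$. The reachable set to be enclosed is
\[
X[u_1](t)=\{x(t)\mid x\in\mathbb X[u_1]\}\;.
\]

\section{Backward-forward enclosures}
\label{sec::split}

Let $X_{\rm B}[u_1](t)$ be the set of values $x(t)$ of the trajectories on $[t,T]$
with $x(\tau)\in\mathbb X_2(\tau)$ for all $\tau\in[t,T]$. Let $X_{\rm F}[u_1](t)$ be
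the set of values $x(t)$ of the trajectories on $[0,t]$ with $x(0)=x_0$ and
$x(\tau)\in X_{\rm B}[u_1](\tau)$ for all $\tau\in[0,t]$. The following splitting
motivates the enclosures. We recall it with the argument of~\cite{Feng2019}, although
the later proofs do not depend on it.

\begin{thm}
\label{thm::split}
We have $X[u_1](t)=X_{\rm F}[u_1](t)$ for all $t\in[0,T]$.
\end{thm}

\textbf{Proof.}
If $x\in\mathbb X[u_1]$, its restrictions to the intervals $[\tau,T]$ show that
$x(\tau)\in X_{\rm B}[u_1](\tau)$ for all $\tau$. Hence $x(t)\in X_{\rm F}[u_1](t)$.
Conversely, a trajectory as in the definition of $X_{\rm F}[u_1](t)$ satisfies the
constraint on $[0,t]$, because $X_{\rm B}[u_1](\tau)\subseteq\mathbb X_2(\tau)$. It
ends in $X_{\rm B}[u_1](t)$ and so extends to an element of $\mathbb X[u_1]$.
\hfill$\diamond$

\subsection{Convex enclosures from generalized differential inequalities}

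The velocities on the part of a supporting face of $Y$ that is interior to $Z$ form
the set
\[
\Gamma(\nu_1,c,Y,Z)=\left\{f(\xi,\nu_1,\nu_2)\ \middle|\
\xi\in Y\cap\inte Z,\ \ c^\intercal\xi=V[Y](c),\ \ \nu_2\in\mathbb U_2\right\}.
\]
Below, $\dot V$ is the ordinary time derivative. An inequality between $\dot V$ and
$\Gamma$ is void if $\Gamma$ is empty, and otherwise includes the existence of this
derivative.

\begin{thm}
\label{thm::main}
Let Assumptions~\ref{ass::f} and~\ref{ass::U} hold, and let
$\mathbb X_2,Y_{\rm B},Y_{\rm F}:[0,T]\to\mathbb K^n_{\rm C}$. Suppose that
$V[Y_{\rm B}(\cdot)](c)$ and $V[Y_{\rm F}(\cdot)](c)$ are Lipschitz continuous on
$[0,T]$ for each $c$, and that at least one of $\mathbb X_2$ and
$Y_{\rm B}\cap\mathbb X_2$ is continuous. Suppose further that
$\mathbb X_2(T)\subseteq Y_{\rm B}(T)$, that $x_0\in Y_{\rm F}(0)$, and that
\begin{equation}
\label{eq::slater}
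Y_{\rm B}(t)\cap\inte\mathbb X_2(t)\neq\varnothing
\quad\text{and}\quad
Y_{\rm F}(t)\cap\inte Y_{\rm B}(t)\neq\varnothing
\end{equation}
for all $t\in[0,T]$. If, at almost every $t$, the inequalities
\begin{align}
\label{eq::back}
\dot V[Y_{\rm B}(t)](c)&\le -V[-\Gamma(u_1(t),c,Y_{\rm B}(t),\mathbb X_2(t))](c)\;,\\
\label{eq::forw}
\dot V[Y_{\rm F}(t)](c)&\ge V[\Gamma(u_1(t),c,Y_{\rm F}(t),Y_{\rm B}(t))](c)
\end{align}
hold for all $c\in\mathbb R^n$, then
\begin{equation}
\label{eq::encl}
\forall t\in[0,T],\qquad X[u_1](t)\subseteq Y_{\rm F}(t)\cap Y_{\rm B}(t)\;.
\end{equation}
\end{thm}

The sets need not be smooth or strictly convex, $Y_{\rm F}(t)$ may have empty
interior, and the Lipschitz constants may depend on $c$.

\begin{rem}
\label{rem::compare}
The continuity condition is absent from the printed statement
of~\cite[Theorem~2]{Feng2019}. However, the proof there applies its Corollary~1 to
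the pair $(Y_{\rm B},\mathbb X_2)$. Through its Lemma~1, this requires
$V[Y_{\rm B}(\cdot)\cap\mathbb X_2(\cdot)](c)$ to be Lipschitz continuous, which implies
our condition. Section~\ref{sec::jump} shows that the statement is false if the
condition is omitted.

We have also corrected four misprints, in each case as the proof in~\cite{Feng2019}
requires. The printed statement has ``$=\varnothing$'' in the second part
of~\eqref{eq::slater}, $Y_{\rm F}\cap Y_{\rm F}$ in the conclusion, $\mathbb U_2$ as
the range of $u_1$, and Lipschitz continuity only on $[0,T)$. The last would leave
$Y_{\rm B}(T)$ unrelated to the earlier sets.
\end{rem}

Theorem~\ref{thm::main} is proved in Appendix~\ref{app::main}.

\subsection{Ellipsoidal enclosures}
\label{sec::ell}

Suppose that $\mathbb U_2\subseteq\mathcal E(v,U)$ and
$\mathbb X_2(t)\subseteq\mathcal E(s(t),S(t))$, with $U$ and $S(t)$ positive definite.
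The sets $\mathbb X_2(t)$ are otherwise arbitrary in this subsection. Let
$\Omega=\Omega(A,B,q,\nu_1,v,Q)$ be a nonlinearity bound, that is, a positive
semidefinite matrix with
\begin{equation}
\label{eq::Omega}
f(\xi,\nu_1,\nu_2)-f(q,\nu_1,v)-A(\xi-q)-B(\nu_2-v)\in\mathcal E(0,\Omega)
\end{equation}
for all $\xi\in\mathcal E(q,Q)$ and $\nu_2\in\mathbb U_2$. This is the form in which the
bound is used in~\cite[Appendix~B]{Feng2019}. With a sign $\theta\in\{-1,1\}$, a
constraint ellipsoid $\mathcal E(p,P)$, and $\nu_1=u_1(t)$, both systems of equations
from~\cite{Feng2019} take the form
\begin{equation}
\label{eq::ell}
\begin{aligned}
\dot q&=f(q,u_1,v)+\theta\kappa\,QP^{-1}(p-q)\;,\\
\dot Q&=AQ+QA^\intercal
+\theta\Big(\sigma Q+\frac1\sigma BUB^\intercal+\mu Q+\frac1\mu\Omega\Big)\\
&\qquad+\theta\kappa\Big(\big(1-\|q-p\|_{P^{-1}}^2\big)Q-QP^{-1}Q\Big)\;.
\end{aligned}
\end{equation}
The matrices $A,B$ and the scalars $\sigma,\mu>0$ and $\kappa\ge0$ are freely chosen
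functions of time.

\begin{thm}
\label{thm::ell}
Let Assumptions~\ref{ass::f} and~\ref{ass::U} hold, and let $s$ and $S$ be continuous.
Let $(q_{\rm B},Q_{\rm B})$ and $(q_{\rm F},Q_{\rm F})$ be absolutely continuous on
$[0,T]$ and satisfy~\eqref{eq::ell} almost everywhere, each with its own parameters
and with integrable $\kappa$, where, respectively,
\begin{alignat*}{3}
\theta&=-1,\quad&(p,P)&=(s,S),\quad&(q_{\rm B},Q_{\rm B})(T)&=(s(T),S(T))\;,\\
\theta&=1,\quad&(p,P)&=(q_{\rm B},Q_{\rm B}),\quad&(q_{\rm F},Q_{\rm F})(0)&=(x_0,0)\;.
\end{alignat*}
Let $Q_{\rm B}$ be positive definite on $[0,T]$ and $Q_{\rm F}$ on $(0,T]$. Then
$Y_{\rm B}=\mathcal E(q_{\rm B},Q_{\rm B})$ and
$Y_{\rm F}=\mathcal E(q_{\rm F},Q_{\rm F})$ satisfy~\eqref{eq::back}
and~\eqref{eq::forw} in the sense of Theorem~\ref{thm::main}, and the
enclosure~\eqref{eq::encl} holds.
\end{thm}

The conditions on $s$, $S$, and $\kappa$ are not listed
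in~\cite[Theorem~3]{Feng2019}, whose proof takes $s$ and $S$ to be differentiable. We
neither claim nor need that the ellipsoids satisfy~\eqref{eq::slater} or the
regularity conditions of Theorem~\ref{thm::main}. The proof is in
Appendix~\ref{app::ell}.

\section{Examples concerning the hypotheses}
\label{sec::examples}

In both examples, $n=2$ and $f$ does not depend on the inputs.

\subsection{A discontinuous constraint}
\label{sec::jump}

Let $T=1$, $f(x)=(0,x_1-1)$, and $x_0=(0,1)$, so that $x(t)=(0,1-t)$. Set
\[
Y_{\rm B}(t)=[0,2]\times[-1,0]\quad\text{and}\quad
Y_{\rm F}(t)=[0,2]\times[-1,(1-t)^2]\;.
\]
For $t<1$, let $\mathbb X_2(t)$ be the triangle with vertices $(0,1-t)$, $(2,0)$, and
$(2,t-1)$. Let $\mathbb X_2(1)=Y_{\rm B}(1)$. Then $x\in\mathbb X[u_1]$, the support
functions of $Y_{\rm B}$ and $Y_{\rm F}$ are smooth in $t$, and~\eqref{eq::slater} and
the conditions at $0$ and $T$ hold.

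For $t<1$, the interior of the triangle meets the boundary of $Y_{\rm B}(t)$ exactly
at the points $(\xi_1,0)$ with $1<\xi_1<2$. There, the only outer unit normal is
$c=(0,1)$, and $c^\intercal f(\xi)>0=\dot V[Y_{\rm B}(t)](c)$. Thus~\eqref{eq::back}
holds. Inequality~\eqref{eq::forw} is void for $c\neq0$, because
$Y_{\rm B}(t)\subseteq Y_{\rm F}(t)$, and both inequalities are trivial for $c=0$. Hence
all hypotheses of Theorem~\ref{thm::main} other than the continuity condition hold,
with the inequalities valid at every $t\in[0,1)$. Yet, for $0<t<1$, the point $x(t)$
lies in neither $Y_{\rm B}(t)$ nor $Y_{\rm F}(t)$.

\subsection{Exceptional times that depend on the direction}

In~\cite{Feng2019}, the inequalities are required at every $t\in[0,T)$.
Theorem~\ref{thm::main} permits a null set of exceptions, but this set must not depend
on $c$. To see why, let $f(x)=(-x_2,\,x_1+1-\|x\|^2)$ and $x_0=0$, and let
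$\mathbb X_2=Y_{\rm B}$ be the closed disc of radius $2$ about the origin. Choose $T$
so small that the solution stays in this disc. Let $Y_{\rm F}(t)$ be the segment
between the two solutions $\pm(\cos t,\sin t)$. For each $c\neq0$,
inequality~\eqref{eq::back} is void, and~\eqref{eq::forw} holds with equality except
at the finitely many times when the segment is orthogonal to $c$. But
$\dot x(0)=(0,1)$, so the solution leaves the segment at once.

\section{Conclusion}
\label{sec::conclusion}

When the constraint set or its intersection with the backward enclosure is
continuous, the enclosure theorem of~\cite{Feng2019} follows from one distance
estimate, applied once in each direction of time. The state constraint is handled by
a convex combination with a single interior point, and neither the dynamics nor the
enclosing sets have to be approximated.

\appendix

\section{Proof of Theorem~\ref{thm::main}}
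\label{app::main}

\subsection{Preliminaries}

Let $d(t)=\dist(z(t),Y(t))$ for a curve $z$ and sets $Y(t)\in\mathbb K^n_{\rm C}$. At a
time with $d(t)>0$, let $\xi$ be the point of $Y(t)$ nearest to $z(t)$, and let
$c=(z(t)-\xi)/d(t)$. Then $c^\intercal\xi=V[Y(t)](c)$. Since $\|c\|=1$, we have
$d(\tau)\ge c^\intercal z(\tau)-V[Y(\tau)](c)$ for all $\tau$, with equality at
$\tau=t$. Therefore
\begin{equation}
\label{eq::dist}
d(t)-d(\tau)\le c^\intercal\big(z(t)-z(\tau)\big)-\big(V[Y(t)](c)-V[Y(\tau)](c)\big)\;.
\end{equation}
This bounds the left Dini derivative
\[
D^-d(t)=\limsup_{\tau\uparrow t}\frac{d(t)-d(\tau)}{t-\tau}\;.
\]
To integrate the bound we use a classical mean value inequality
(see, e.g.,~\cite{Saks1937}). For Lipschitz continuous $d$ it is immediate. The
general form is needed only because the Lipschitz constants in
Theorem~\ref{thm::main} may depend on $c$.

\begin{prop}
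\label{prop::mean}
Let $d:[\alpha,\beta]\to\mathbb R$ be continuous. If $D^-d<\infty$ on $(\alpha,\beta]$
and $D^-d\le K$ almost everywhere, then $d(\beta)-d(\alpha)\le K(\beta-\alpha)$.
\end{prop}

\textbf{Proof.}
Given $\eta>0$, enclose the null set $N=\{D^-d>K\}$ in open sets $O_k$ of measure at
most $2^{-k}\eta$, for $k\ge1$. Put
$w(t)=\int_\alpha^t\big(K+\eta+\sum_k\mathbf 1_{O_k}\big)$. The left difference
quotients of $w$ are at least $K+\eta$, and at points of $N$ they tend to $+\infty$.
So $D^-(d-w)<0$ on $(\alpha,\beta]$, and $d-w$ attains its maximum at $\alpha$. Thus
$d(\beta)-d(\alpha)\le w(\beta)\le(K+\eta)(\beta-\alpha)+\eta$. Let $\eta\to0$.
\hfill$\diamond$

\subsection{Enclosing one constrained trajectory}

\begin{lem}
\label{lem::key}
Let $g(t,\cdot)$ be Lipschitz continuous on bounded sets, uniformly in $t\in[0,T]$.
Let the sets $Z(t)\subseteq\mathbb R^n$ be convex, and let
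$Y:[0,T]\to\mathbb K^n_{\rm C}$ be such that $V[Y(\cdot)](c)$ is Lipschitz continuous
for each $c$. Assume the following.
\begin{enumerate}
\item[(a)] For each $a\in[0,T]$, there are $p\in Y(a)$ and $r>0$ such that
$\mathcal B(p,r)\subseteq Z(t)$ for all $t\in[0,T]$ near $a$.
\item[(b)] At almost every $t$, we have $\dot V[Y(t)](c)\ge c^\intercal g(t,\xi)$ for
all $c$ and all $\xi\in Y(t)\cap\inte Z(t)$ with $c^\intercal\xi=V[Y(t)](c)$.
\end{enumerate}
Let $x$ be Lipschitz continuous with $\dot x(t)=g(t,x(t))$ almost everywhere. If
$x(0)\in Y(0)$ and $x(t)\in Z(t)$ for all $t$, then $x(t)\in Y(t)$ for all $t$.
\end{lem}

\textbf{Proof.}
By continuity, there is a largest $a$ such that $x(t)\in Y(t)$ on $[0,a]$. Suppose
that $a<T$, and take $p$ and $r$ from~(a). Let $R=r+\max_t\|x(t)-p\|$, let $L$ be a
Lipschitz constant of all $g(t,\cdot)$ on $\mathcal B(p,R)$, and let $M$ be one of $x$.
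Choose $b\in(a,T]$ such that $\mathcal B(p,r)\subseteq Z(t)$ on $[a,b]$ and
\[
(LR+M)(b-a)<r\;.
\]
For $\epsilon\in(0,1)$ and $t\in[a,b]$, set
\[
z(t)=(1-\epsilon)x(t)+\epsilon p\qquad\text{and}\qquad d(t)=\dist(z(t),Y(t))\;.
\]
The function $d$ is continuous, and~\eqref{eq::dist} gives $D^-d<\infty$ wherever
$d>0$. By convexity of $Y(a)$ and $Z(t)$,
\[
d(a)=0\qquad\text{and}\qquad
\mathcal B(z(t),\epsilon r)=(1-\epsilon)x(t)+\epsilon\mathcal B(p,r)\subseteq Z(t)\;.
\]

Consider a time with $0<d(t)<\epsilon r$, and take $\xi$ and $c$ as
in~\eqref{eq::dist}. Then $\xi\in\mathcal B(z(t),\epsilon r)$. Hence
$\xi\in\inte Z(t)$ and $\|x(t)-\xi\|\le\epsilon R$, and both $x(t)$ and $\xi$ lie in
$\mathcal B(p,R)$. At almost every such time,~\eqref{eq::dist} and~(b) give
\begin{align*}
D^-d(t)&\le(1-\epsilon)\,c^\intercal\dot x(t)-\dot V[Y(t)](c)\\
&\le c^\intercal\big(g(t,x(t))-g(t,\xi)\big)-\epsilon\,c^\intercal\dot x(t)
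\ \le\ \epsilon(LR+M)\;.
\end{align*}

Suppose that $d$ reaches the value $\epsilon r$. Let $\beta$ be the first time at which
it does, and let $\alpha$ be the last zero of $d$ before $\beta$.
Proposition~\ref{prop::mean} yields
$\epsilon r\le\epsilon(LR+M)(\beta-\alpha)<\epsilon r$, which is impossible. Thus
$d<\epsilon r$, and so $\dist(x(t),Y(t))\le\epsilon R$, on all of $[a,b]$. Since $b$ does
not depend on $\epsilon$, we get $x(t)\in Y(t)$ on $[a,b]$. This contradicts the choice
of $a$.
\hfill$\diamond$

\subsection{Completing the proof of Theorem~\ref{thm::main}}

We first check condition~(a) for the two pairs of sets. If
$W:[0,T]\to\mathbb K^n_{\rm C}$ is continuous and $p\in\inte W(a)$, then a fixed ball
about $p$ lies in $W(t)$ for all $t$ near $a$. Indeed, for some $r>0$ we have
$V[W(a)](c)\ge c^\intercal p+2r$ for all unit vectors $c$, and Hausdorff continuity gives
$V[W(t)](c)\ge c^\intercal p+r$ for all of them when $t$ is near $a$.

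For the pair $(Y,Z)=(Y_{\rm F},Y_{\rm B})$, take $W=Y_{\rm B}$ and
$p\in Y_{\rm F}(a)\cap\inte Y_{\rm B}(a)$. For $(Y,Z)=(Y_{\rm B},\mathbb X_2)$, note that
$Y_{\rm B}(a)$ has interior points by~\eqref{eq::slater} and, being convex, is the
closure of its interior. As it meets the open set $\inte\mathbb X_2(a)$, there is a
point $p\in\inte Y_{\rm B}(a)\cap\inte\mathbb X_2(a)$. Take for $W$ whichever of
$\mathbb X_2$ and $Y_{\rm B}\cap\mathbb X_2$ is continuous.

Now let $x\in\mathbb X[u_1]$ have the input $u_2$, and put
$g(t,\xi)=f(\xi,u_1(t),u_2(t))$. By Assumptions~\ref{ass::f} and~\ref{ass::U}, $g$ is as
in Lemma~\ref{lem::key} and $\dot x$ is bounded. Apply the lemma to
\[
x(T-t),\qquad -g(T-t,\xi),\qquad Y(t)=Y_{\rm B}(T-t),\qquad Z(t)=\mathbb X_2(T-t)\;.
\]
Condition~(b) follows from~\eqref{eq::back}, and
$x(T)\in\mathbb X_2(T)\subseteq Y_{\rm B}(T)$. Hence $x(t)\in Y_{\rm B}(t)$ for all $t$.
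We may therefore apply the lemma to $x$, $g$, $Y=Y_{\rm F}$, and $Z=Y_{\rm B}$. Here~(b)
follows from~\eqref{eq::forw}, and $x_0\in Y_{\rm F}(0)$. Hence $x(t)\in Y_{\rm F}(t)$ for
all $t$, which proves~\eqref{eq::encl}.
\hfill$\diamond$

\section{Proof of Theorem~\ref{thm::ell}}
\label{app::ell}

\subsection{The support function of a moving ellipsoid}

We differentiate the support function, as was done without constraints
in~\cite{Villanueva2015}. The parameter $\kappa$ acts as a multiplier for the
constraint; compare~\cite{Kurzhanski2006} for linear systems.

Let $Y=\mathcal E(q,Q)$, and consider a time at which~\eqref{eq::ell} holds and $Q$ is
positive definite. For $c\neq0$, put $\rho=\sqrt{c^\intercal Qc}$. Then
$V[Y](c)=c^\intercal q+\rho$, and this value is attained only at $\xi=q+Qc/\rho$.
Substituting~\eqref{eq::ell} into
$\dot V[Y](c)=c^\intercal\dot q+c^\intercal\dot Qc/(2\rho)$ gives
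\begin{align*}
\theta\dot V[Y](c)={}&\theta c^\intercal\big(f(q,u_1,v)+A(\xi-q)\big)\\
&+\frac12\Big(\sigma\rho+\frac{c^\intercal BUB^\intercal c}{\sigma\rho}\Big)
+\frac12\Big(\mu\rho+\frac{c^\intercal\Omega c}{\mu\rho}\Big)\\
&+\frac{\kappa\rho}{2}\Big(1-\|q-p\|_{P^{-1}}^2-2(\xi-q)^\intercal P^{-1}(q-p)
-\|\xi-q\|_{P^{-1}}^2\Big).
\end{align*}
The second line is at least
$\sqrt{c^\intercal BUB^\intercal c}+\sqrt{c^\intercal\Omega c}$, and the third contains a
complete square. By~\eqref{eq::Omega}, we obtain, for all $\nu_2\in\mathbb U_2$,
\begin{equation}
\label{eq::square}
\theta\dot V[Y](c)\ge\theta c^\intercal f(\xi,u_1,\nu_2)
+\frac{\kappa\rho}{2}\big(1-\|\xi-p\|_{P^{-1}}^2\big)\;.
\end{equation}

\subsection{Completing the proof of Theorem~\ref{thm::ell}}

The last term in~\eqref{eq::square} is nonnegative when $\xi\in\mathcal E(p,P)$. This
proves~\eqref{eq::back} for $\theta=-1$ and~\eqref{eq::forw} for $\theta=1$.

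For the enclosure, consider first $\theta=1$. Let $x$ be a trajectory with
$x(0)\in Y(0)$ and $x(t)\in\mathcal E(p(t),P(t))$ for all $t$. The function
$d(t)=\dist(x(t),Y(t))$ is continuous on $[0,T]$. It is absolutely continuous on every
$[\delta,T]$ with $\delta>0$, because $\mathcal E(q,Q)$ is a locally Lipschitz function of
$(q,Q)$ for positive definite $Q$. At almost every time with $d>0$,
inequalities~\eqref{eq::dist} and~\eqref{eq::square} and the bound
$\|x-p\|_{P^{-1}}\le1$ give
\begin{align*}
\dot d&\le c^\intercal\big(f(x,u_1,u_2)-f(\xi,u_1,u_2)\big)
+\frac{\kappa\rho}{2}\big(\|\xi-p\|_{P^{-1}}^2-\|x-p\|_{P^{-1}}^2\big)\\
&\le C(1+\kappa)\,d\;.
\end{align*}
Here $C$ does not depend on time, since $x$, $\xi$, $\rho$, $p$, and $P^{-1}$ are bounded.
Moreover, $\dot d=0$ almost everywhere on $\{d=0\}$. Gronwall's inequality yields
$d(t)\le d(\delta)\exp\big(C\int_0^T(1+\kappa)\big)$ for $t\ge\delta$, and letting
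$\delta\to0$ shows that $d=0$. The case $\theta=-1$, with $x(T)\in Y(T)$, is the same
after reversing time and replacing $f$ by $-f$.

Now let $x\in\mathbb X[u_1]$. It stays in $\mathcal E(s,S)$ and ends in $Y_{\rm B}(T)$, so
the case $\theta=-1$ gives $x(t)\in Y_{\rm B}(t)$ for all $t$. The case $\theta=1$ then
gives $x(t)\in Y_{\rm F}(t)$ for all $t$.
\hfill$\diamond$

\end{document}
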